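# Isotonic Support Vector Regression Beyond the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klopfenstein and Vaiter obtained a new monotone estimator, the Isotonic Support Vector Regression (ISVR), by adding order constraints to $\nu$-SVR. We ask how much its tube can gain over least squares, and how much it leaves unused. We answer for every symmetric log-concave noise, with bounds that match up to universal constants. The quantiles of the noise define an explicit finite sequence $I_0,\dots,I_J$. For $n$ observations of a signal of range $V$, the mean absolute error has order $(V/(nI))^{1/3}$. Here $I$ is the first term in the classical least squares rate, the largest term for the best tuned ISVR, and the sum of the terms for the minimax risk. Hence ISVR can converge as fast as $n^{-1/2}$, and it is always within a factor $O((\log n)^{1/3})$ of minimax. This factor is attained. Finally, a weighted sum of tubes, computed from ISVR itself, reaches the minimax rate without knowing the noise law or $V$.

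## 1. Introduction

Support Vector Regression (SVR) fits a tube to the data and charges only the observations outside it. In $\nu$-SVR [17], the user chooses the fraction $\nu$ of such observations, and the width is fitted with the regression function. Klopfenstein and Vaiter [12] added linear constraints to this problem. With order constraints and the identity design they obtained ISVR, which they compared with least squares isotonic regression (IR) under Gaussian and Laplacian noise. The measured errors were close, and no risk bound was given.

**From least squares to tubes.** The error of IR on a smooth increasing signal has order $n^{-1/3}$, and its leading term depends on the noise only through the variance [8, 21]. Isotonic M-estimators with a fixed regular loss have the same order [2]. For parametric SVR, the tube width has been optimized in terms of asymptotic efficiency [17, 18]. In these regular settings, changing the loss changes a constant.

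**Irregular noise.** Faster rates are possible when the noise density has a sharp edge [9]. They are known for monotone frontiers, where the noise is one-sided with a power law at its endpoint [7, 14]. Jirak, Meister and Reiß [10] adapt to the exponent of this power law over Hölder classes. The $\rho$-estimators of [3] also exploit irregular noise in regression, in general with logarithmic losses and without an efficient algorithm. For a single location parameter, Kao, Xu and Zhang [11] tune an $\ell_p$ loss, and Compton and Valiant [5] adapt to all symmetric log-concave laws. Both guarantees hold up to logarithmic factors.

**Contributions.** We determine the worst-case risk of the best tuned ISVR for every symmetric log-concave noise (Theorem 2.3). The lower bound holds even if an oracle tunes the hyperparameters after seeing the data and the signal. We also determine the minimax risk (Theorem 2.4). The largest possible ratio between the two has order $(\log n)^{1/3}$. We then attain both rates from the data alone, by linear programming (Theorem 3.1). To our knowledge, no isotonic estimator was known to be minimax up to a universal constant simultaneously for all these laws. We assume neither a power law nor finite Fisher information, and the law may change with $n$.

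**Outline.** Section 2 gives the two risk formulas. Section 3 presents the adaptive estimators, and Section 4 evaluates the formulas on examples. The proofs are in the appendices.

**Notations.** The set of nondecreasing vectors of $\mathbb R^n$ is $\mathcal M$, and $\mathcal M(V)=\{\theta\in\mathcal M:\theta_n-\theta_1\le V\}$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if also $b\lesssim a$. A constant $c_k$ depends only on the integer $k\ge1$. We set $t_+=\max(t,0)$ and $\psi_\epsilon(t)=\operatorname{sign}(t)\mathbf 1\{|t|>\epsilon\}$. Estimators are exact minimizers, chosen measurably when there are several.

## 2. The risk of Isotonic Support Vector Regression

### 2.1. Previous work: the ISVR problem

After eliminating the slack variables, the problem of [12, Section 4.3] with the identity design is

$$
\min_{\beta\in\mathcal M,\ \beta_0\in\mathbb R,\ \epsilon\ge0}\ \frac1{2C}\|\beta\|_2^2+\nu\epsilon+\frac1n\sum_{i=1}^n\big(|y_i-\beta_i-\beta_0|-\epsilon\big)_+ . \tag{ISVR}
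$$

The fit is $\hat\theta_i=\hat\beta_i+\hat\beta_0$ and the fitted half-width is $\hat\epsilon$. We write $C=\infty$ for the linear program obtained by dropping the first term.

We study the model

$$y_i=\theta_i^*+z_i,\qquad \theta^*\in\mathcal M(V),$$

where the $z_i$ are independent copies of a variable $z$ with an even log-concave density $g$. As in [12], we use the mean absolute error, here $\operatorname{MAE}(\theta)=\frac1n\|\theta-\theta^*\|_1$.

Let $S(t)=\mathbb P(z>t)$ and $\sigma=1/(2g(0))$. The scale $\sigma$ is within a universal factor of the standard deviation. Our theorems assume

$$n\ge n_0,\qquad \sigma\le V\le n\sigma/2, \tag{H}$$

where $n_0$ is a universal constant.

### 2.2. The information carried by a tube

For $j\ge0$, define $\epsilon_j\ge 0$ by $\mathbb P(|z|>\epsilon_j)=2^{-j}$. This is the population half-width for $\nu=2^{-j}$, and $\epsilon_0=0$. Set

$$w_j=\epsilon_{j+1}-\epsilon_j,\qquad I_j=\frac{2^{-j}}{w_j^2},\qquad x_j=\frac{2^jV}{nw_j},\qquad J=\max\{j:x_j\le1\}.$$

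The number $I_j$ plays the role of a Fisher information for tube $j$. About one observation in $2^j$ leaves this tube. The condition $x_j\le 1$ says that the average rise of the signal over $2^j$ observations is at most $w_j$.

Let $I_{\max}=\max_{j\le J}I_j$ and $I_{\rm sum}=\sum_{j\le J}I_j$. The rates that will appear are

$$r_j=\Big(\frac V{nI_j}\Big)^{1/3}=w_jx_j^{1/3},\qquad r=\Big(\frac V{nI_{\max}}\Big)^{1/3},\qquad R=\Big(\frac V{nI_{\rm sum}}\Big)^{1/3}.$$

The next lemma collects what we need from log-concavity. Its proof is in Appendix A.

**Lemma 2.1.**

1. *We have $\sigma/2\le w_0\le\sigma$ and $w_j/2\le w_{j+1}\le w_j$. Hence $2\le x_{j+1}/x_j\le4$ and $1/2\le I_{j+1}/I_j\le2$.*
2. *We have $g\ge2^{-j-3}/w_j$ on $[0,\epsilon_{j+1}]$, and $g(\epsilon_{j+1})\le2^{-j-2}/w_j$.*
3. *We have $g^2/S\le I_j$ on $[\epsilon_j,\epsilon_{j+1}]$, and $\int_{\epsilon_j\le|t|\le\epsilon_{j+1}}g'^2/g\le I_j$.*
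4. *The odds $O=S/(1-S)$ satisfy $O(t+s)\le e^{-s/\sigma}O(t)$ if $0<S(t)<1$ and $s\ge0$. In particular $\|z\|_{L^k}\le c_k\sigma$.*
5. *Under (H), we have $0\le J\le\log_2n$, $x_J>1/4$ and $V/(2n)\le R\le r\le\min(w_J,Vn^{-1/3})$.*

By part 1, $r_0$ has the order $(V\sigma^2/n)^{1/3}$ of the classical least squares rate.

### 2.3. One tube against all estimators

We first bound the errors of the fit and of the fitted width.

**Proposition 2.2.** *Let $n\ge1$, $V\ge\sigma$, $\theta^*\in\mathcal M(V)$, $\nu=2^{-j}$ with $j\geq 0$, and $n^2V\le C\le\infty$. For every $k$,*

$$\big\|\max\big(\operatorname{MAE}(\hat\theta),\,|\hat\epsilon-\epsilon_j|\big)\big\|_{L^k}\le c_k\,w_j\big(x_j^{1/3}+x_j\big).$$

The proof, in Appendix B, treats the two edges of the tube as two monotone quantile curves. This avoids a separate analysis of the random width.

Some growth of $C$ is necessary. Comparing with $\beta=0$ gives $\|\hat\beta\|_2^2\le\frac{2C}n\|\hat\beta\|_1$, hence $\|\hat\beta\|_1\le2C$. The fit therefore collapses to a constant when $C=o(n)$.

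**Theorem 2.3.** *Assume (H).*

1. *Let $j\le J$ satisfy $I_j=I_{\max}$. With $\nu=2^{-j}$ and $C\ge n^2V$, ISVR satisfies $\mathbb E\operatorname{MAE}(\hat\theta)\lesssim r$ for all $\theta^*\in\mathcal M(V)$.*
2. *There is $\theta^*\in\mathcal M(V)$ such that $\mathbb E\operatorname{MAE}(\hat\theta)\gtrsim r$ for every choice of $(C,\nu)\in(0,\infty)\times(0,1]$. The choice may depend on $y$, $g$ and $\theta^*$.*

Part 1 follows from Proposition 2.2, and part 2 is proved in Appendix C. The idea is that ISVR locates the crossing of a level $t$ from the three-valued variables $\psi_{\hat\epsilon}(y_i-t)$ and one scalar. The width is shared by all levels, so it cannot be favorable for most of them at once.

**Theorem 2.4.** *Assume (H). With the infimum taken over all estimators, which may use $g$ and $V$,*

$$\inf_{\tilde\theta}\ \sup_{\theta^*\in\mathcal M(V)}\mathbb E\operatorname{MAE}(\tilde\theta)\asymp R .$$

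The proof is in Appendix D. The price of using a single tube is thus, up to universal constants,

$$\frac rR=\Big(\frac{I_{\rm sum}}{I_{\max}}\Big)^{1/3}\le(1+\log_2n)^{1/3}. \tag{2.1}$$

This is related to the logarithmic loss of Hellinger information under quantization in hypothesis testing [16].

## 3. Multi-tube Isotonic Support Vector Regression

### 3.1. Previous work: composite losses

Sums of quantile losses are a classical way to gain efficiency in linear models [13, 22]. We use a weighted sum of tube losses. The difficulty is that the weights depend on extreme quantiles of the noise, which the unknown signal blurs. Proposition 2.2 shows that ISVR resolves these quantiles essentially up to the index $J$.

### 3.2. The algorithm and its risk

**Algorithm 3.1.** Let $\mathcal A$ consist of the odd indices and $n$. Let $\mathcal B$ consist of the other indices, and let $\bar J=\lfloor\log_2n\rfloor$.

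1. Let $\hat\sigma$ be the average of $|y_i-y_1|$ over $i\in\mathcal A\setminus\{1\}$. Set $\hat V=|y_n-y_1|+\hat\sigma$.
2. Set $\hat\epsilon_0=0$. For $1\le j\le\bar J+1$, let $\hat\epsilon_j$ be the half-width fitted by ISVR on $(y_i)_{i\in\mathcal A}$ with $\nu=2^{-j}$ and $C=\infty$.
3. For $0\le j\le\bar J$, set $\omega_j=\big(\hat\epsilon_{j+1}-\hat\epsilon_j+2^j\hat V/n\big)^{-1}$.
4. Fit a nondecreasing vector on $\mathcal B$ in one of two ways.
   - *Single tube:* run ISVR with $C=\infty$ and $\nu=2^{-\hat\jmath}$, where $\hat\jmath$ maximizes $2^{-j}\omega_j^2$.
   - *Multi-tube:* minimize $\sum_{i\in\mathcal B}\sum_{j\le\bar J}\omega_j\,(|y_i-\theta_i|-\hat\epsilon_j)_+$.
5. Give each index of $\mathcal A$ the value fitted at a nearest index of $\mathcal B$.

Adding the optimality inequalities for two values of $\nu$ shows that $\hat\epsilon_j$ is nondecreasing in $j$. The weights are therefore positive. The algorithm solves $O(\log n)$ linear programs and has no tuning parameter.

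**Theorem 3.1.** *Under (H), for every $\theta^*\in\mathcal M(V)$,*

$$\mathbb E\operatorname{MAE}(\hat\theta^{\rm single})\lesssim r,\qquad \mathbb E\operatorname{MAE}(\hat\theta^{\rm multi})\lesssim R .$$

The proof is in Appendix E. It rests on two geometric series. The relative errors of the widths decrease geometrically below $J$, so controlling them all costs only a constant. Above $J$ the widths may be inaccurate, but the term $2^j\hat V/n$ gives a geometrically decreasing bound on their weights.

## 4. Examples

Fix $V\geq\sigma$ and the noise law, and let $n$ grow. In this section, orders of magnitude may hide constants that depend on both.

**Bounded noise.** Let $\mathbb P(|z|>t)=(1-t)^\alpha$ on $[0,1]$, with $\alpha\ge1$. Then $w_j$ is proportional to $2^{-j/\alpha}$ and $I_j$ to $2^{j(2/\alpha-1)}$. Moreover $2^J$ has order $n^{\alpha/(\alpha+1)}$.

**Gaussian and Laplacian noise.** Here $w_j$ has order $(j+1)^{-1/2}$ and $1$ respectively, so $\sum_jI_j$ converges.

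| Noise | IR [8, 21] | Best ISVR | Minimax and multi-tube |
|---|---|---|---|
| Uniform ($\alpha=1$) | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1<\alpha<2$ | $n^{-1/3}$ | $n^{-1/(1+\alpha)}$ | $n^{-1/(1+\alpha)}$ |
| Triangular ($\alpha=2$) | $n^{-1/3}$ | $n^{-1/3}$ | $(n\log n)^{-1/3}$ |
| $\alpha>2$, Gaussian, Laplacian | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |

For triangular noise all the $I_j$ are equal, so the order of (2.1) is attained. The two laws simulated in [12] belong to the last row, where no estimator can improve the worst-case order of least squares.

## 5. Conclusion

A single tube extracts the largest of the terms $I_j$, while the data contain their sum. This gives ISVR a polynomial advantage over least squares for sharp-edged noise, and a loss of order at most $(\log n)^{1/3}$ against any estimator. Combining the tubes removes this loss at no cost in rate for adaptation.

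Our results do not cover asymmetric noise, general partial orders, or sharp rates when $V\ll\sigma$. The last regime includes the location problem of [5, 11].

## Appendix A. Proof of Lemma 2.1

The density $g$ is nonincreasing on $[0,\infty)$. By log-concavity, the hazard rate $h=g/S$ is nondecreasing inside the support, and $h(0)=1/\sigma$. On $[\epsilon_j,\epsilon_{j+1}]$, the average of $g$ is $2^{-j-2}/w_j$ and the average of $h$ is $(\ln2)/w_j$.

Comparing consecutive averages, and comparing the first ones with $g(0)$ and $h(0)$, gives part 1. The value $g(\epsilon_{j+1})$ lies between two consecutive averages, which gives part 2.

On $[\epsilon_j,\epsilon_{j+1}]$ we have $h\le(\ln2)/w_{j+1}\le(2\ln2)/w_j$, so $2^{-j-1}h^2\le I_j$. Next, if $\rho=-g'(t)/g(t)>0$, then $g(t+s)\le g(t)e^{-\rho s}$, whence $\rho\le h(t)$. Part 3 follows, because $S\le2^{-j-1}$ on this interval and $\mathbb P(\epsilon_j\le|z|\le\epsilon_{j+1})=2^{-j-1}$.

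Part 4 follows from

$$-(\log O)'(t)=\frac{g(t)}{S(t)(1-S(t))}\ge h(|t|)\ge\frac1\sigma.$$

Under (H) we have $x_0\le1$, so $J\ge0$. Also $2^J\le nw_J/V\le n$ and $x_J\ge x_{J+1}/4>1/4$. Next, $r\le r_J\le w_J$ and $r\le r_0\le Vn^{-1/3}$. Finally, $r_j\ge w_jx_j=2^jV/n$ for $j\le J$, so $R^{-3}=\sum_{j\le J}r_j^{-3}\le\frac87(n/V)^3$. ∎

## Appendix B. Proof of Proposition 2.2

We need two lemmas. The first is a case of a queueing bound of Daley [6].

**Lemma B.1.** *Let $B_i$ be independent Bernoulli variables of mean $p$, and let $p<a<1$. Put $\rho=\frac{p(1-a)}{a(1-p)}$. Then $M=\sup_{l\ge0}\sum_{i\le l}(B_i-a)$ satisfies*

$$\mathbb EM\le\frac{p(1-a)}{a-p}=\frac\rho{1-\rho}.$$

*Proof.* The steps are bounded with negative mean, so $M$ has finite moments. It has the law of $(M+X)_+$, where $X=B-a$ is an independent step. Let $Y=(-M-X)_+$. Equating first and second moments gives

$$\mathbb EY=a-p,\qquad 2(a-p)\,\mathbb EM=\mathbb EX^2-\mathbb EY^2.$$

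Since $Y=0$ when $B=1$, Cauchy–Schwarz gives $\mathbb EY^2\ge(a-p)^2/(1-p)$. Therefore

$$2(a-p)\,\mathbb EM\le p(1-p)-\frac{p(a-p)^2}{1-p}=\frac{p(1-a)(1+a-2p)}{1-p}\le2p(1-a).\qquad∎$$

The second lemma is an offset inequality in the spirit of [15]. Let $\pi$ be a finitely supported probability measure on $\mathbb R$, and let $\delta>0$. Define

$$\phi(t)=\int\big(\mathbf 1\{t>q\}-S(q)\big)\,\pi(\mathrm dq),\qquad v=\mathbb E\phi(z)^2,\qquad d=\int\big(S(|q|)-S(|q|+\delta)\big)\,\pi(\mathrm dq).$$

Let $\ell$ be a primitive of $\phi$, and let $L(\theta)=\sum_i\ell(y_i-\theta_i)$.

**Lemma B.2.** *Let $V\ge\sigma$, $\theta^*\in\mathcal M(V)$ and $d>0$. There is a random variable $G\ge0$, with $\|G\|_{L^k}\le c_kV(1+v/d)$ for all $k$, such that*

$$L(\theta)-L(\theta^*)\ge\frac d2\big(\|\theta-\theta^*\|_1-2n\delta\big)-G\qquad\text{for all }\theta\in\mathcal M .$$

*Proof.* **Decomposition by levels.** Let $\chi(s)=1$ for $s\ge\delta$ and $\chi(s)=-1$ otherwise. Set $X_i(t)=\phi(y_i-t)+\frac d2\chi(t-\theta_i^*)$. If $\theta_i\ge\theta_i^*$, then

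$$\ell(z_i)-\ell(y_i-\theta_i)+\frac d2(\theta_i-\theta_i^*-2\delta)\le\int_{\theta_i^*}^{\theta_i}X_i(t)\,\mathrm dt. \tag{B.1}$$

Both vectors are monotone. Hence, for $t\ge\theta_1^*$, the set $\{i:\theta_i^*\le t<\theta_i\}$ is empty or is an interval ending at $i(t)=\max\{i:\theta_i^*\le t\}$. The sum of the right sides of (B.1) is thus at most

$$G_1=\int_{\theta_1^*}^\infty M(t)\,\mathrm dt,\qquad M(t)=\max_{1\le l\le i(t)+1}\ \sum_{i=l}^{i(t)}X_i(t).$$

The indices with $\theta_i<\theta_i^*$ give a term $G_2$ of the same form, after replacing $y_i$ by $-y_{n+1-i}$ and $q$ by $-q$. This reflection preserves $v$ and $d$. We take $G=G_1+G_2$ and bound $G_1$.

**A bound at every level.** We have $|\phi|\le1$ and $\mathbb E\phi(z)=0$. The variable $\phi(z)-\phi(z-\delta)$ lies in $[0,1]$. Its mean $d'$ is at least $d$, because $g(q+s)\ge g(|q|+s)$ for $s\ge0$. It follows that $\mathbb E\phi(z-\delta)^2\le2(v+d')$.

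Let $\lambda=\frac d{4(v+d)}$, which is at most $\frac{d'}{4(v+d')}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\mathbb Ee^{\lambda\phi(z)}\le1+\lambda^2v\le e^{\lambda d/2},\qquad \mathbb Ee^{\lambda\phi(z-\delta)}\le1-\lambda d'+2\lambda^2(v+d')\le e^{-\lambda d/2}.$$

Since $\phi$ is nondecreasing, $\mathbb Ee^{\lambda X_i(t)}\le1$ for all $i\le i(t)$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(M(t)\ge x)\le e^{-\lambda x}$. Therefore

$$\|M(t)\|_{L^k}\le k/\lambda. \tag{B.2}$$

**Levels above the signal.** Let $t=\theta_n^*+s$ with $s\ge2\sigma$. As $d\le\int S(|q|)\,\pi(\mathrm dq)$,

$$X_i(t)\le\int\big(\mathbf 1\{z_i>q+s\}-a_q\big)\,\pi(\mathrm dq),\qquad a_q=S(q)-\tfrac12S(|q|).$$

An atom with $S(|q|)=0$ contributes nonpositive steps almost surely. For any other atom, $a_q\ge\frac12S(q)$ and $1-a_q\le\frac32(1-S(q))$. By Lemma 2.1(4), Lemma B.1 then applies with $\rho\le3e^{-s/\sigma}<1/2$.

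The maximum of an average of walks is at most the average of their maxima, so $\mathbb EM(t)\le6e^{-s/\sigma}$. We combine this with (B.2) and $\mathbb EM^k\le(\mathbb EM)^{1/2}(\mathbb EM^{2k-1})^{1/2}$ to obtain

$$\|M(t)\|_{L^k}\le c_k\lambda^{-1}e^{-s/(2k\sigma)}.$$

Minkowski's inequality now gives $\|G_1\|_{L^k}\le c_k(V+\sigma)/\lambda$. ∎

*Proof of Proposition 2.2.* Let $u=\nu/2=S(\epsilon_j)$ and $\delta=w_j\min(1,x_j^{1/3})$. Apply Lemma B.2 to the point masses at $\epsilon_j$ and at $-\epsilon_j$. The corresponding losses are

$$\ell_+(t)=(t-\epsilon_j)_+-ut,\qquad \ell_-(t)=(-t-\epsilon_j)_++ut .$$

Write $L_\pm$ and $G_\pm$ for the resulting quantities. Both cases have the same $v\le u$ and the same $d\le u$. Lemma 2.1(2) gives $d\ge u\delta/(4w_j)$.

Put $\theta_i=\beta_i+\beta_0$ and $\theta_i^\pm=\theta_i\pm(\epsilon-\epsilon_j)$. Then $\theta^\pm\in\mathcal M$, and $n$ times the ISVR objective equals

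$$\frac n{2C}\|\beta\|_2^2+L_+(\theta^+)+L_-(\theta^-)+n\nu\epsilon_j .$$

Compare the solution with the point $\theta=\theta^*$, $\epsilon=\epsilon_j$, $\beta_0=(\theta_1^*+\theta_n^*)/2$. At this point the first term is at most $n^2V^2/(8C)\le V$. Hence

$$\frac d2\big(\|\hat\theta^+-\theta^*\|_1+\|\hat\theta^--\theta^*\|_1-4n\delta\big)\le G_++G_-+V .$$

Since $|a+b|+|a-b|=2\max(|a|,|b|)$, this gives

$$\max\big(\operatorname{MAE}(\hat\theta),|\hat\epsilon-\epsilon_j|\big)\le2\delta+\frac{G_++G_-+V}{nd}.$$

The $L^k$ norm of the right side is at most $c_k\big(\delta+Vu/(nd^2)\big)$, and $Vu/(nd^2)\lesssim x_jw_j^3/\delta^2$. Substituting $\delta$ ends the proof. ∎

## Appendix C. Proof of Theorem 2.3

For two random variables with laws $P$ and $P'$, write $H^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. Total variation is at most $H$, and $H^2$ is subadditive over product laws [20].

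**Lemma C.1.** *Assume (H) and let $0<\kappa\le1/2$.*

1. *If $|a|\le\kappa R$, then $H^2(z+a,z)\lesssim\kappa V/(nR)$.*
2. *If $|a|\le\kappa r$, then $H^2(\psi_\epsilon(z+a),\psi_\epsilon(z))\lesssim\kappa V/(nr)$ for every $\epsilon\ge0$.*

*Proof.* Let $\gamma=g(\epsilon_{J+1})$. In both cases $|a|\le\kappa w_J$, so Lemma 2.1 gives

$$\gamma|a|\le\kappa2^{-J-2}\le\frac{\kappa V}{nw_J}\le\frac{\kappa V}{nr}\le\frac{\kappa V}{nR}.$$

It is therefore enough to bound the two distances by constant multiples of $a^2I_{\rm sum}+\gamma|a|$ and $a^2I_{\max}+\gamma|a|$ respectively.

For part 1, write $\sqrt g=f_1+f_2$ with $f_2=\min(\sqrt g,\sqrt\gamma)$. The function $f_1$ is Lipschitz and vanishes outside $[-\epsilon_{J+1},\epsilon_{J+1}]$. By Lemma 2.1(3),

$$\|f_1(\cdot-a)-f_1\|_2^2\le a^2\|f_1'\|_2^2\le a^2I_{\rm sum}/4.$$

The function $f_2^2$ has total variation $2\gamma$, so

$$\|f_2(\cdot-a)-f_2\|_2^2\le\|f_2^2(\cdot-a)-f_2^2\|_1\le2\gamma|a|.$$

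For part 2, the values $\pm1$ have probabilities $S(\epsilon\mp a)$. On $(-\infty,0]$, the function $g^2/S$ is at most its value at $0$. By Lemma 2.1(3), $\sqrt S$ is thus $\frac12\sqrt{I_{\max}}$-Lipschitz on $(-\infty,\epsilon_{J+1}]$. Beyond $\epsilon_{J+1}$, we have $(\sqrt{S(t)}-\sqrt{S(t')})^2\le\gamma|t-t'|$. Each of the values $\pm1$ therefore contributes at most $D=a^2I_{\max}/2+2\gamma|a|$ to $H^2$.

It remains to treat the value $0$. If $\epsilon\ge\epsilon_1$, its unshifted probability is at least $1/2$, and the shift changes it by at most $4\sqrt D$. It then contributes at most $32D$. If $\epsilon<\epsilon_1$, we use $|a|\le w_0/2\le w_1$. By the triangle inequality in $L^2$, the contribution is at most

$$\int_{-\epsilon}^\epsilon\big(\sqrt{g(t-a)}-\sqrt{g(t)}\big)^2\mathrm dt\le\frac{a^2}4\int_{|t|\le\epsilon_2}\frac{g'^2}g\le\frac{a^2(I_0+I_1)}4\le a^2I_{\max}.\qquad∎$$

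We also use the following classical result, which goes back to Sparre Andersen [19]; see [1]. Consider a random walk with $N$ independent steps of a common continuous law. The lengths of the faces of its greatest convex minorant are distributed, as a multiset, like the cycle lengths of a uniform permutation of $N$ elements. In particular, for $l>N/2$, a face of length $l$ exists with probability $1/l$.

*Proof of Theorem 2.3(2).* Let $a=\kappa r$, where $\kappa$ is a small universal constant. Set

$$m=\lceil nr/V\rceil,\qquad N=4m,\qquad K=\lfloor n/N\rfloor.$$

Lemma 2.1(5) gives $N\le12nr/V\le12n^{2/3}$. For $n\ge n_0$ we thus have $KN\ge n/2$ and $K\ge n^{1/3}/24$.

Split the first $KN$ indices into consecutive windows $W_1,\dots,W_K$ of length $N$. Let $\theta^*$ equal $(b-1)a$ on the first half of $W_b$ and $ba$ on its second half. On the remaining indices, let it equal $Ka$. Since $K\le V/r$, we have $\theta^*\in\mathcal M(V)$.

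For $s\in(0,a)$, put $t_b=(b-1)a+s$. Let $\Sigma_0=0,\Sigma_1,\dots,\Sigma_N$ be the partial sums of $\psi_\epsilon(y_i-t_b)$ along $W_b$. Call $l$ a *vertex* if it is the unique minimizer of $\Sigma_l-\tau l$ for some real $\tau$. Call $W_b$ *blind* for $(s,\epsilon)$ if it has no vertex with $m<l<3m$. Let $B(s)$ be the minimum over $\epsilon\ge0$ of the number of blind windows.

**Blind windows force errors.** We use the level-set description of isotonic fits (compare [4]). Fix $\hat\beta_0$ and $\hat\epsilon$. Then $\hat\theta$ minimizes $\sum_iF_i(\theta_i)$ over $\mathcal M$, where

$$F_i(t)=\frac n{2C}(t-\hat\beta_0)^2+(|y_i-t|-\hat\epsilon)_+$$

is strictly convex. Take a level $t$ that is neither a value of $\hat\theta$ nor a kink of any $F_i$. Let $l(t)=\#\{i:\hat\theta_i<t\}$.

For $l>l(t)$, slightly lowering the coordinates $l(t)+1,\dots,l$ preserves monotonicity. Optimality and strict convexity give $\sum_{l(t)<i\le l}F_i'(t)<0$. For $l<l(t)$, raising the coordinates $l+1,\dots,l(t)$ gives $\sum_{l<i\le l(t)}F_i'(t)>0$. Hence $l(t)$ is the unique minimizer of

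$$l\mapsto\sum_{i\le l}\psi_{\hat\epsilon}(y_i-t)-\tau l,\qquad \tau=\frac nC(t-\hat\beta_0).$$

Suppose that $t_b$ is such a level and that $W_b$ is blind for $(s,\hat\epsilon)$. Then the crossing $l(t_b)$ is at distance at least $m$ from the jump of $\theta^*$ in $W_b$. So $t_b$ lies between $\hat\theta_i$ and $\theta_i^*$ for at least $m$ indices. Integrating over the levels gives, for all $(C,\nu)$ at once,

$$\|\hat\theta-\theta^*\|_1\ge m\int_0^aB(s)\,\mathrm ds. \tag{C.1}$$

**Each window is often blind.** Fix $(s,\epsilon)$, and first replace the steps by the identically distributed variables $\psi_\epsilon(z_i)$. Add independent uniform perturbations, small enough that every vertex remains a vertex. This is possible because the unperturbed walk has finitely many configurations. A face of length at least $3m$ excludes vertices in $(m,3m)$. The window is therefore blind with probability at least

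$$\sum_{l=3m}^{4m}\frac1l\ge\ln\frac43>0.28 .$$

On $W_b$ we have $|\theta_i^*-t_b|\le a$. By Lemma C.1(2), the law of the true steps differs from that of the $\psi_\epsilon(z_i)$ by $\lesssim\sqrt{N\kappa V/(nr)}\lesssim\sqrt\kappa$ in total variation. For small $\kappa$, each window is thus blind with probability at least $1/4$.

**All widths at once.** Fix $s$. The minimum defining $B(s)$ is attained at $\epsilon=0$ or at some $\epsilon=|y_i-t_b|$ with $i\in W_b$. This leaves at most $n+1$ candidates. For each one, condition on the window that defines it, or on any one window if $\epsilon=0$. The other $K-1$ windows remain independent, so Hoeffding's inequality gives

$$\mathbb P\Big(B(s)<\frac{K-1}8\Big)\le(n+1)e^{-(K-1)/32}\le\frac12$$

for $n\ge n_0$. By (C.1), $\mathbb E\operatorname{MAE}(\hat\theta)\ge ma(K-1)/(16n)\gtrsim r$. ∎

## Appendix D. Proof of Theorem 2.4

The upper bound follows from Theorem 3.1. For the lower bound we use Assouad's method [20].

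Let $a=\kappa R$, $m=\lceil nR/V\rceil$ and $K=\lfloor n/m\rfloor$. Lemma 2.1(5) gives $m\le\min(n,3nR/V)$. Also $Km\ge n/2$ and $Ka\le V$.

For $\eta\in\{0,1\}^K$, let $\theta^\eta$ equal $(b-1+\eta_b)a$ on the $b$-th block of $m$ consecutive indices, and $Ka$ after the last block. Then $\theta^\eta\in\mathcal M(V)$. Flipping one bit shifts $m$ observations by $a$. By Lemma C.1(1), this changes the law of $y$ by at most $1/2$ in total variation when $\kappa$ is a small universal constant.

Draw $\eta$ uniformly. For any estimator and any $i\le Km$, the two-point inequality gives $\mathbb E|\tilde\theta_i-\theta_i^\eta|\ge\frac a2(1-\frac12)$. The average risk is therefore at least $a/8$. ∎

## Appendix E. Proof of Theorem 3.1

Decreasing $V$ cannot decrease $J$, so it cannot increase $r$ or $R$. We may thus assume $V=\max(\theta_n^*-\theta_1^*,\sigma)$. Both $\mathcal A$ and $\mathcal B$ have at least $n/3$ elements, and $J\le\bar J$.

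**1. The estimates computed on $\mathcal A$.** Define

$$T=\max\Big(\frac{\hat V}V,\ \frac V{\hat V},\ \max_{j\le J+1}\frac{|\hat\epsilon_j-\epsilon_j|}{w_jx_j^{1/4}}\Big)\ge1 .$$

We claim that $\|T\|_{L^k}\le c_k$ once $n$ exceeds a constant depending only on $k$.

By Proposition 2.2, the last term has $L^k$ norm at most $c_k\sum_{j\le J+1}x_j^{1/12}$. This sum is bounded, because $x_{J+1}\le4$ and $x_{j+1}\ge2x_j$. The first term is controlled by Lemma 2.1(4). For the second,

$$\frac V{\hat V}\le1+\frac{|z_n-z_1|+\sigma}{\hat\sigma}.$$

Given $y_1$, the variable $\hat\sigma$ is an average of $p=|\mathcal A|-1$ independent nonnegative variables with densities at most $1/\sigma$. Hence

$$\mathbb P(\hat\sigma\le t\sigma)\le(pt)^p/p!\le(et)^p.$$

This bounds $\|\sigma/\hat\sigma\|_{L^{2k}}$ when $p>2k$. Cauchy–Schwarz then proves the claim.

From now on we condition on the observations in $\mathcal A$. Write $a\preceq b$ if $a\le cT^cb$ for a universal $c$, and $a\approx b$ if also $b\preceq a$.

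**2. The weights.** Let $J_0$ be the largest $j\le J$ such that $|\hat\epsilon_i-\epsilon_i|\le w_i/4$ for all $i\le j$. It exists because $\hat\epsilon_0=\epsilon_0$.

If $J_0<J$, then $Tx_{J_0+1}^{1/4}>1/4$. If $J_0=J$, then $x_{J_0}>1/4$. In both cases $x_{J_0}\approx1$, so $2^{J-J_0}\le x_J/x_{J_0}\preceq1$. Lemma 2.1(1) gives

$$\sum_{j\le J_0}I_j\approx I_{\rm sum},\qquad \max_{j\le J_0}I_j\approx I_{\max}. \tag{E.1}$$

For $j<J_0$, the gap $\hat\epsilon_{j+1}-\hat\epsilon_j$ lies in $[w_j/2,3w_j/2]$, and $2^j\hat V/n\le Tw_j$. For $j=J_0$, the gap is $\preceq w_j$, and $2^j\hat V/n\approx w_j$. For larger $j$, we use $\omega_j\le n/(2^j\hat V)$. Altogether,

$$\omega_j\approx\frac1{w_j}\quad(j\le J_0),\qquad \omega_j\preceq\frac{2^{J_0-j}}{w_{J_0}}\quad(j\ge J_0). \tag{E.2}$$

Let $\Omega=\sum_j\omega_j$. Since $R\le r_j=w_jx_j^{1/3}$ for $j\le J$,

$$\Omega\preceq\sum_{j\le J_0}\frac1{w_j}\le\frac1R\sum_{j\le J}x_j^{1/3}\lesssim\frac1R. \tag{E.3}$$

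**3. The multi-tube fit.** Apply Lemma B.2 on $\mathcal B$ with $\delta=R/2$. Let $\pi$ put mass $\omega_j/(2\Omega)$ at each of $\hat\epsilon_j$ and $-\hat\epsilon_j$. Then $\phi=\frac1{2\Omega}\sum_j\omega_j\psi_{\hat\epsilon_j}$ almost everywhere, so the multi-tube fit minimizes $L$.

For $j\le J_0$ we have $[\hat\epsilon_j,\hat\epsilon_j+\delta]\subset[0,\epsilon_{j+1}]$. Lemma 2.1(2), (E.1) and (E.2) give

$$d\ge\frac\delta\Omega\sum_{j\le J_0}\frac{\omega_j2^{-j-3}}{w_j}\succeq\frac{R\,I_{\rm sum}}\Omega .$$

The widths are nondecreasing, so (E.2) also gives

$$\Omega|\phi(z)|\preceq\sum_{j\le J_0}w_j^{-1}\mathbf 1\{|z|>\hat\epsilon_j\}.$$

For $1\le j\le J_0$ we have $\hat\epsilon_j\ge\epsilon_{j-1}$. Thus $\mathbb P(|z|>\hat\epsilon_j)\le2^{1-j}$ for all $j\le J_0$, and

$$\Omega^2v\preceq\sum_{i,j\le J_0}\frac{2^{-\max(i,j)}}{w_iw_j}=\sum_{i,j\le J_0}\sqrt{I_iI_j}\;2^{-|i-j|/2}\lesssim I_{\rm sum}.$$

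By Lemma B.2 and (E.3), the conditional expectation of the mean absolute error on $\mathcal B$ is

$$\lesssim R+\frac Vn\Big(\frac1d+\frac v{d^2}\Big)\preceq R+\frac V{nR^2I_{\rm sum}}=2R .$$

**4. The single-tube fit.** By (E.1), (E.2) and the choice of $\hat\jmath$, we have $2^{-\hat\jmath}\omega_{\hat\jmath}^2\succeq I_{\max}$.

If $\hat\jmath\le J_0$, this gives $I_{\hat\jmath}\succeq I_{\max}$, and $x_{\hat\jmath}\le1$. If $\hat\jmath>J_0$, then (E.2) gives $I_{\max}\preceq8^{J_0-\hat\jmath}I_{J_0}$. Since $I_{J_0}\le I_{\max}$, we get $2^{\hat\jmath-J_0}\preceq1$ and $I_{J_0}\succeq I_{\max}$.

In both cases, Lemma 2.1(1) yields $I_{\hat\jmath}\succeq I_{\max}$ and $x_{\hat\jmath}\preceq1$. By Proposition 2.2, the conditional expectation of the error on $\mathcal B$ is $\lesssim r_{\hat\jmath}(1+x_{\hat\jmath}^{2/3})\preceq r$.

**5. Conclusion.** In the last step of the algorithm, each fitted value is copied at most three times. Each increment of $\theta^*$ is crossed by at most two of these copies. For either estimator,

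$$\|\hat\theta-\theta^*\|_1\le4\sum_{i\in\mathcal B}|\hat\theta_i-\theta_i^*|+2V.$$

Since $V/n\le2R\le2r$, the conditional risks are at most $cT^cr$ for the single tube and $cT^cR$ for the multi-tube fit. The exponent $c$ is universal, so step 1 gives $\mathbb ET^c\lesssim1$ for $n\ge n_0$. Taking expectations proves the theorem. ∎
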